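# Comparison Theorems for Optimal Covariance Steering of Continuous-Time Linear Stochastic Systems With Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a smaller target covariance always calls for a stiffer optimal controller, that is, for a larger solution of the Riccati equation. We consider totally controllable linear systems of dimension at least two with positive definite boundary covariances. The answer is yes, for all initial covariances and all subintervals, if and only if the noise covariance rate is a nonincreasing scalar multiple of the control weight $BR^{-1}B^\top$. When these two matrices are constant, the least shrinking factor that guarantees a stiffer controller is exactly their relative condition number. It is infinite if the noise is nonzero and the two ranges differ. We also obtain closed-form bounds on the Riccati solution for unmatched noise. Finally, we classify the time-invariant systems for which, on all horizons and from all initial covariances, shrinking a target that lies below the uncontrolled covariance never saves energy.

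## I. Introduction

Covariance control treats the uncertainty of a stochastic system as a quantity to be assigned [1]. In its finite-horizon form, one seeks the control of least energy that carries the state covariance from $\Sigma_0$ to a target $\Sigma_1$. The target is a design parameter, so it is useful to know how the controller and its cost respond when the target is tightened.

The optimal control is a linear feedback determined by a solution $\Pi(t)$ of a Riccati equation. Chen, Georgiou, and Pavon found $\Pi$ in closed form when the noise matches the control channel [2], and gave sufficient conditions for optimality when it does not [3]. Liu and Tsiotras [4] proved that, for arbitrary additive noise, the map $f$ from the initial value of $\Pi$ to the terminal covariance is a homeomorphism. They noted that $f$ is decreasing in dimension one but is not monotone in the Loewner order in higher dimensions. Later work on unmatched channels concerns reachability [5], free final time [6], and algorithms for non-Gaussian marginals [7].

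The map that a designer uses, however, is $f^{-1}$. Since the Loewner order is only partial, $f^{-1}$ may reverse order even though $f$ does not. We ask when it does. The question also bears on the common practice of relaxing the terminal constraint to a matrix inequality, as is done in discrete time in [8], [9].

The classical Riccati comparison theorems [10] do not settle this question, because they assume that the boundary values of $\Pi$ are already ordered. For matched noise of constant intensity, a positive answer follows from the formula of [2] and the operator monotonicity of the square root [11]. The closest deeper results are Caffarelli's contraction theorem [12] and its entropic and anisotropic extensions [13]–[15]. They allow non-Gaussian marginals but, in control terms, they concern noise that is absent or matched with constant intensity. We know of no earlier result of this kind for other noise, and of no converse.

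*Contributions:* We work with totally controllable systems and positive definite boundary covariances. First, we prove a comparison theorem in which the initial covariance, the noise, and the target may all vary. Second, in dimension $n\ge2$, we determine when $f^{-1}$ reverses order on all subintervals, and we find the extra shrinking that restores the order otherwise. This factor is found exactly for constant channels and for single-input systems. In general it lies between an explicit index and its square root. Third, we classify the time-invariant systems whose minimum energy is monotone below the uncontrolled covariance on all horizons. Every underactuated system with unmatched noise fails this test.

Section II states the problem, and Section III proves the comparison theorem. Section IV treats its converse and the sharp margin. Section V concerns the minimum energy, and Section VI contains two examples. Two technical proofs are deferred to the Appendix.

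## II. Problem Formulation

We use the model of [4], namely
$$
dx=A(t)x\,dt+B(t)u\,dt+C(t)\,dm,\qquad t\in[0,1], \tag{1}
$$
where $x\in\mathbb R^n$ and $m$ is a martingale, independent of the initial state, with $d\,\mathbb E[mm^\top]/dt=D(t)$. On a subinterval $[a,b]$, the energy of a causal control is
$$
J(u)\triangleq\mathbb E\int_a^b u^\top R(t)u\,dt .
$$
Here $A\in\mathcal C^{n-1}$, $B\in\mathcal C^n$, and $C$, $D$, and $R\succ0$ are continuous. Put
$$
G\triangleq BR^{-1}B^\top,\qquad W\triangleq CDC^\top .
$$
The noise is *matched* if $W(t)$ is a scalar multiple of $G(t)$ for each $t$. Throughout, the system is *totally controllable*: with $\Phi_A$ the transition matrix of $A$,
$$
N_{ba}\triangleq\int_a^b\Phi_A(a,t)G(t)\Phi_A(a,t)^\top dt\succ0\quad\text{for all }a<b .
$$

The state must go from mean zero and covariance $\Sigma_0\succ0$ at time $a$ to mean zero and covariance $\Sigma_1\succ0$ at time $b$. Let $J^*(\Sigma_1)$ be the least energy needed. We rely on the following result [4, Theorem 2 and Lemmas 2 and 6]. The equation
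$$
\dot\Pi=-A^\top\Pi-\Pi A+\Pi G\Pi \tag{2}
$$
has a symmetric solution on $[a,b]$ exactly when $\Pi(a)\prec N_{ba}^{-1}$. Let $f(\Pi(a))$ be the terminal covariance under $u=-R^{-1}B^\top\Pi x$. Then $f$ is a homeomorphism onto the positive definite cone, and the feedback with $\Pi(a)=f^{-1}(\Sigma_1)$ is the unique optimal control.

Primes will mark the objects of a second steering problem. A number $\mu\ge1$ is a *margin on $[a,b]$* if, for every common initial covariance $\Sigma_0\succ0$ and all targets $\Sigma_1,\Sigma_1'\succ0$,
$$
\mu\Sigma_1'\preceq\Sigma_1\quad\Longrightarrow\quad\Pi'(t)\succeq\Pi(t)\ \text{ on }[a,b].
$$
The case $\mu=1$ says that $f^{-1}$ reverses order. Let $\mu^*$ be the least number that is a margin on every subinterval, with $\mu^*=\infty$ if there is none. A finite infimum is attained because $f^{-1}$ is continuous.

Let $\Sigma_{\rm free}\triangleq f(0)$ be the uncontrolled terminal covariance. The *energy is monotone on $[a,b]$* if, for every $\Sigma_0\succ0$,
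$$
0\prec\Sigma_1'\preceq\Sigma_1\preceq\Sigma_{\rm free}\quad\Longrightarrow\quad J^*(\Sigma_1')\ge J^*(\Sigma_1).
$$
The bound by $\Sigma_{\rm free}$ is needed because inflating the covariance also costs energy.

The problem is to find $\mu^*$ and to decide when the energy is monotone.

## III. Comparison of Optimal Controls

In this section, we prove the following sufficient condition.

**Theorem 1.** *Consider two steering problems on $[a,b]$ with the same $A,B,R$ and with data $(\Sigma_0,W,\Sigma_1)$ and $(\Sigma_0',W',\Sigma_1')$. Assume that $\Sigma_0\preceq\Sigma_0'$, that $\Sigma_1'\preceq\Sigma_1$, and that*
$$
W(t)\preceq\kappa(t)G(t)\preceq W'(t),\qquad t\in(a,b),
$$
*for some nonincreasing $\kappa:(a,b)\to[0,\infty)$. Then $\Pi(t)\preceq\Pi'(t)$ on $[a,b]$.*

### A. Normalized Map Between Boundary Values

Change the state to $\Psi(t)x$, where $\Psi(t)\triangleq N_{ba}^{-1/2}\Phi_A(a,t)$. The matrices $G$, $W$, and $\Sigma$ undergo the congruence $\Psi(\cdot)\Psi^\top$, and $\Pi$ becomes $\Psi^{-\top}\Pi\Psi^{-1}$. All the inequalities above are preserved, so we keep the same letters. In these *normalized coordinates*, $A=0$ and
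$$
N(t)\triangleq\int_a^tG(s)\,ds
$$
satisfies $N(b)=I$ and $0\prec N(t)\prec I$ on $(a,b)$.

Let $\Lambda\triangleq I-\Pi(a)\succ0$. By [4, Lemmas 2–4], the closed-loop transition matrix from $a$ to $t$ is
$$
X(t)\triangleq I-N(t)+N(t)\Lambda ,
$$
the solution of (2) is $\Pi(t)=X(t)^{-\top}\Pi(a)$, and the terminal covariance is
$$
F(\Lambda)\triangleq\Lambda\Sigma_0\Lambda+S(\Lambda),\qquad
S(\Lambda)\triangleq\int_a^b\Lambda X^{-1}WX^{-\top}\Lambda\,dt . \tag{3}
$$
The matrix $T\triangleq X^{-1}N$ vanishes at $a$, equals $\Lambda^{-1}$ at $b$, and satisfies, for $t>a$,
$$
T=(N^{-1}-I+\Lambda)^{-1},\qquad \dot T=X^{-1}GX^{-\top}. \tag{4}
$$

The difference $\Delta=\Pi'-\Pi$ of two solutions of (2) obeys $\dot\Delta=\bar\Pi G\Delta+\Delta G\bar\Pi$, where $\bar\Pi=(\Pi+\Pi')/2$. Thus $\Delta(t)$ is congruent to $\Delta(a)$. In particular, $\Pi'\succeq\Pi$ holds at one time if and only if it holds at all times, and this is equivalent to $\Lambda'\preceq\Lambda$.

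### B. Proof of the Comparison Theorem

We test the terminal constraint on an extremal eigenvector, a device also used in maximum principle proofs of contraction estimates [12], [13].

*Proof of Theorem 1.* Suppose that the largest eigenvalue $\theta$ of $\Lambda^{-1}\Lambda'$ exceeds $1$. Choose $v\ne0$ with $\Lambda'v=\theta\Lambda v$, and put $z=\Lambda v$. Since $\Lambda'\preceq\theta\Lambda$ and $N^{-1}-I\succeq0$, (4) gives $T'(t)\succeq\theta^{-1}T(t)$ for all $t$.

For $s>0$, the set $\{\kappa>s\}$ is an interval from $a$ to some $t_s$, with $t_s=a$ if it is empty. By Tonelli's theorem,
$$
\int_a^b\kappa\,z^\top\dot T'z\,dt=\int_0^\infty z^\top T'(t_s)z\,ds
\ge\frac1\theta\int_0^\infty z^\top T(t_s)z\,ds=\frac1\theta\int_a^b\kappa\,z^\top\dot Tz\,dt .
$$
It now follows from (3), (4), and the hypotheses that
$$
\begin{aligned}
v^\top\Sigma_1'v&\ge\theta^2\Big(z^\top\Sigma_0z+\int_a^b\kappa\,z^\top\dot T'z\,dt\Big)\\
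&\ge\theta\Big(z^\top\Sigma_0z+\int_a^b\kappa\,z^\top\dot Tz\,dt\Big)\ge\theta\,v^\top\Sigma_1v .
\end{aligned}
$$
This contradicts $\Sigma_1'\preceq\Sigma_1$. Hence $\Lambda'\preceq\Lambda$. ∎

### C. Closed-Form Bounds for Unmatched Noise

For a constant $\kappa\ge0$, let $\Pi_\kappa$ be the optimal Riccati solution for the data $(\Sigma_0,\kappa G,\Sigma_1)$. In this case (3) reads $\Lambda\Sigma_0\Lambda+\kappa\Lambda=\Sigma_1$. Its solution is known [2], [4]. In the original coordinates,
$$
\Pi_\kappa(a)=N_{ba}^{-1}+\frac\kappa2\Sigma_0^{-1}
-\Sigma_0^{-1/2}\Big(\frac{\kappa^2}4I+\Sigma_0^{1/2}\hat\Sigma_1\Sigma_0^{1/2}\Big)^{1/2}\Sigma_0^{-1/2}, \tag{5}
$$
where $\hat\Sigma_1\triangleq N_{ba}^{-1}\Phi_A(a,b)\Sigma_1\Phi_A(a,b)^\top N_{ba}^{-1}$. Theorem 1 turns this formula into bounds for general noise.

**Corollary 1.** *Let $\kappa\ge0$ be constant. If $W\succeq\kappa G$ on $[a,b]$, then $\Pi\succeq\Pi_\kappa$ on $[a,b]$. If $W\preceq\kappa G$ on $[a,b]$, then $\Pi\preceq\Pi_\kappa$ on $[a,b]$. In particular, the noise-free solution is a lower bound for every noise.*

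## IV. Sharp Margin for the Comparison

In this section, we show that the structure assumed in Theorem 1 is necessary, and we measure the effect of departing from it. Define the *mismatch index* $\rho\in[1,\infty]$ as the infimum of all $r\ge1$ for which some nonincreasing $\kappa:(0,1)\to[0,\infty)$ satisfies
$$
\kappa(t)G(t)\preceq W(t)\preceq r\kappa(t)G(t),\qquad t\in(0,1). \tag{6}
$$
If $G$ and $W\neq0$ are constant, then $\rho=\infty$ unless they have the same range. In that case $\rho$ is their *relative condition number*, the ratio of the largest to the smallest value of $v^\top Wv/v^\top Gv$ on this range. If $W=k(t)G$ with $k$ continuous and positive, then $\rho=\max_{s\le t}k(t)/k(s)$.

**Theorem 2.** *Let $n\ge2$.*

1. *The map $f^{-1}$ reverses order on every subinterval and for every $\Sigma_0\succ0$ if and only if $W=\kappa G$ on $(0,1)$ for some nonincreasing $\kappa\ge0$.*
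2. *If $G$ and $W$ are constant, then the least margin on each subinterval equals $\rho$, whatever $A(t)$ is.*
3. *In general, $\sqrt\rho\le\mu^*\le\rho$. If the system has a single input, or if the noise is matched, then $\mu^*=\rho$.*

For constant channels with different ranges and $W\ne0$, therefore, no amount of shrinking guarantees a stiffer controller.

The proof rests on two lemmas, both stated in normalized coordinates. The first uses the freedom in $\Sigma_0$ to extract a scalar inequality.

**Lemma 1.** *Fix $\mu\ge1$ and $\Lambda\succ0$. Assume that $\mu F(\Lambda'')\preceq F(\Lambda)$ implies $\Lambda''\preceq\Lambda$, for all $\Sigma_0,\Lambda''\succ0$. Let $\Lambda'\succ0$ and $v\ne0$ satisfy $\Lambda'v=\Lambda v$, and let the other $n-1$ eigenvalues of $\Lambda^{-1}\Lambda'$ be less than $\mu^{-1/2}$. Then*
$$
v^\top S(\Lambda)v\le\mu\,v^\top S(\Lambda')v . \tag{7}
$$

*Proof.* Take a basis $v_1=v,v_2,\dots,v_n$ with $\Lambda'v_i=\theta_i\Lambda v_i$. Define $\Sigma_0\succeq0$ by setting $(\Lambda v_i)^\top\Sigma_0(\Lambda v_j)$ equal to $\sigma>0$ if $i=j\ge2$, and to zero otherwise. In the basis $(v_i)$, the quadratic form $\Lambda\Sigma_0\Lambda-\mu\Lambda'\Sigma_0\Lambda'$ has the matrix
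$$
\sigma\,\mathrm{diag}(0,\,1-\mu\theta_2^2,\,\dots,\,1-\mu\theta_n^2).
$$
If (7) fails, a Schur complement shows that $F(\Lambda)-\mu F(\Lambda')\succ0$ for large $\sigma$. For small $\varepsilon>0$, this strict inequality persists when $\Sigma_0$ is replaced by $\Sigma_0+\varepsilon I$ and $\Lambda'$ by $\Lambda''=(1+\varepsilon)\Lambda'$. But $v^\top\Lambda''v>v^\top\Lambda v$, which contradicts the assumption. ∎

Each side of (7) integrates $W$ along an adjoint trajectory of the corresponding closed loop. The second lemma comes from concentrating these trajectories near the endpoints.

**Lemma 2.** *Let $n\ge2$ and let $\mu$ be a margin on $[a,b]$. Let $\xi^\top G(a)\xi>0$, and put $k\triangleq\xi^\top W(a)\xi/\xi^\top G(a)\xi$.*

1. *If $\eta^\top G(a)\xi=0$, then $\eta^\top W(a)\eta\le\mu k\,\eta^\top G(a)\eta$.*
2. *If $w^\top\xi=0$, and $W\preceq KG$ on some interval $(b',b)$ for a constant $K$, then $w^\top W(b)w\le\mu k\,w^\top G(b)w$.*

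The proof is given in the Appendix.

*Proof of Theorem 2.* (Upper bound) Assume (6), and let $r\Sigma_1'\preceq\Sigma_1$. By (3), the data $(\Sigma_0,W,\Sigma_1')$ and $(r\Sigma_0,rW,r\Sigma_1')$ give the same $\Pi'$. Since $W\preceq r\kappa G\preceq rW$, Theorem 1 yields $\Pi\preceq\Pi'$. Thus $r$ is a margin on every subinterval. This proves $\mu^*\le\rho$ and the sufficiency in statement 1.

(Lower bound) When $G(t)\ne0$, let $\kappa_-(t)$ and $\kappa_+(t)$ be the infimum and the supremum of $v^\top W(t)v/v^\top G(t)v$ over $v\notin\ker G(t)$. They do not depend on the coordinates. We have $\kappa_-G\preceq W$, and also $W\preceq\kappa_+G$ when $\kappa_+$ is finite.

Let $\mu$ be a margin on $[a,b]$, with $G(a)\ne0$. The first part of Lemma 2, applied to $\eta\in\ker G(a)$, shows that $\ker G(a)\subset\ker W(a)$. Hence $\kappa_\pm(a)$ are generalized eigenvalues of $W(a)$ with respect to $G(a)$. If they differ, their eigenvectors are $G(a)$-orthogonal. A second application gives
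$$
\kappa_+(a)\le\mu\kappa_-(a). \tag{8}
$$
For constant $G$ and $W$, this says that $\rho\le\mu$, which proves statement 2.

Now let $\mu$ be a margin on every subinterval. By total controllability, the open set $\mathcal T\triangleq\{t\in(0,1):G(t)\ne0\}$ is dense. Take $a<b$ in $\mathcal T$. By (8), $W\preceq\mu(\operatorname{trace}W/\operatorname{trace}G)\,G$ near $b$, so the second part of Lemma 2 applies.

The inclusion $\xi^\perp\subset\ker G(b)$ holds only if $\xi$ spans the range of $G(b)$. Since $n\ge2$, a dense set of vectors $\xi\notin\ker G(a)$ therefore admits some $w\perp\xi$ outside $\ker G(b)$. Taking the infimum over these $\xi$, we obtain
$$
\kappa_-(b)\le\mu\kappa_-(a). \tag{9}
$$

Define $\kappa(t)\triangleq\inf\{\kappa_-(s):s\in\mathcal T,\ s\le t\}$, which is finite and nonincreasing on $(0,1)$. By (8) and (9),
$$
\kappa\le\kappa_-\le\mu\kappa,\qquad\kappa_+\le\mu^2\kappa\qquad\text{on }\mathcal T .
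$$
Thus (6) holds on $\mathcal T$ with $r=\mu^2$. If $t\notin\mathcal T$, let $s\downarrow t$ within $\mathcal T$ in the inequality $W(s)\preceq\mu^2\kappa(t)G(s)$. This gives $W(t)=0$, so (6) holds at $t$ too. Therefore $\rho\le\mu^2$, and the case $\mu=1$ gives the necessity in statement 1.

Finally, $\kappa_+=\kappa_-$ on $\mathcal T$ if the noise is matched. The same is true for a single input, because then $G$ has rank one and $\ker G\subset\ker W$. In both cases (6) holds with $r=\mu$. ∎

## V. Monotonicity of the Minimum Energy

In this section, we decide when a tighter target is never cheaper. Let $\Pi$ correspond to $\Sigma_1$. By completion of squares [3], a finite-energy control with terminal second moment $\Sigma$ satisfies
$$
J(u)\ge J^*(\Sigma_1)+\operatorname{trace}\big(\Pi(b)(\Sigma_1-\Sigma)\big). \tag{10}
$$
Since $\Pi(b)$ is continuous in $\Sigma_1$, the function $J^*$ is convex and differentiable with gradient $-\Pi(b)$. This is the usual interpretation of the terminal weight as a Lagrange multiplier [16]. It has the following standard consequence.

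**Lemma 3.** *On a given interval $[a,b]$, the following statements are equivalent.*

1. *The energy is monotone.*
2. *For every $\Sigma_0\succ0$ and every target $\Sigma_1\preceq\Sigma_{\rm free}$, we have $\Pi\succeq0$.*
3. *For all such $\Sigma_0$ and $\Sigma_1$, the optimal control remains optimal when the terminal constraint is relaxed to $\Sigma(b)\preceq\Sigma_1$.*

*Proof.* Under statement 1, the derivative of $J^*$ at $\Sigma_1$ in each direction $-yy^\top$ is nonnegative. Hence $\Pi(b)\succeq0$, which gives statement 2. Statement 2 implies statement 3 by (10). Statement 3 implies statement 1 because a control that reaches $\Sigma_1'\preceq\Sigma_1$ is feasible for the relaxed problem. ∎

**Remark 1.** The target $\Sigma_{\rm free}$ corresponds to $\Pi\equiv0$. By the upper bound $\mu^*\le\rho$ and (10), the relaxation is therefore exact whenever $\rho<\infty$ and $\rho\Sigma_1\preceq\Sigma_{\rm free}$.

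For the rest of this section, all coefficients are constant, so $[a,b]$ may be any compact interval. Put
$$
H\triangleq AG+GA^\top .
$$

**Theorem 3.** *Let the system be time invariant and controllable. If*
$$
H\in\mathbb R\,G\qquad\text{or}\qquad W=\alpha G+\beta H\ \text{ for some }\alpha\in\mathbb R,\ \beta\ge0, \tag{11}
$$
*then the energy is monotone on every interval. Otherwise, monotonicity fails on every sufficiently short interval. When $\operatorname{rank}B<n$, condition (11) holds if and only if the noise is matched.*

The algebraic part of the argument is the next lemma, which is proved in the Appendix.

**Lemma 4.** *For a controllable time-invariant system, (11) is equivalent to*
$$
y^\top Gv=0\quad\Longrightarrow\quad(y^\top Hv)(y^\top Wv)\ge0,\qquad y,v\in\mathbb R^n . \tag{12}
$$
*If $\operatorname{rank}B<n$, both are equivalent to $W=\kappa G$ for some $\kappa\ge0$.*

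*Proof of Theorem 3.* The last assertion is contained in Lemma 4.

(Sufficiency) We use normalized coordinates, in which $H$ becomes $-\dot G$. Let $\Lambda\succ0$ have largest eigenvalue $1$, with eigenvector $v$. Then $\Pi\succeq0$ on $[a,b]$. We claim that
$$
v^\top F(\Lambda)v\ge v^\top F(I)v . \tag{13}
$$
The terms in $\Sigma_0$ agree, so it suffices to compare $v^\top S(\Lambda)v=\int_a^b\zeta^\top W\zeta\,dt$, where $\zeta\triangleq X^{-\top}v$, with $v^\top S(I)v$. We have
$$
\zeta(a)=\zeta(b)=v,\qquad\dot\zeta=\Pi G\zeta,\qquad\int_a^b\zeta^\top G\zeta\,dt=v^\top T(b)v=|v|^2 .
$$
In the first case of (11), $\dot G$ is a constant multiple of $G$. Then $N(t)$ is a scalar matrix and $\zeta\equiv v$, so (13) is an equality. In the second case, $W=\alpha G-\beta\dot G$, and integration by parts gives
$$
v^\top S(\Lambda)v=\alpha|v|^2-\beta\,v^\top\big(G(b)-G(a)\big)v+2\beta\int_a^b\zeta^\top G\Pi G\zeta\,dt .
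$$
The first two terms equal $v^\top S(I)v$, and the last is nonnegative. This proves (13).

The set $\mathcal O\triangleq\{\Lambda\succ0:F(\Lambda)\prec F(I)\}$ is homeomorphic to a convex set, so it is connected. By (13), it contains no matrix with largest eigenvalue $1$.

It does contain $\varepsilon I$ for small $\varepsilon$. Indeed, for $\Lambda=\varepsilon I$, the matrix $\Lambda X^{-1}=\varepsilon(I-N+\varepsilon N)^{-1}$ has norm at most $1$ and tends to zero for each $t<b$. Hence $F(\varepsilon I)\to0$ by dominated convergence.

It follows that $\Lambda\prec I$ throughout $\mathcal O$. By the continuity of $F^{-1}$, $F(\Lambda)\preceq F(I)$ implies $\Lambda\preceq I$, which is statement 2 of Lemma 3.

(Necessity) If (11) fails, Lemma 4 provides $y$ and $v$ with $y^\top Gv=0$, $y^\top Hv>0$, and $y^\top Wv<0$. In the original coordinates, define
$$
\phi(t)\triangleq y^\top e^{-At}Ge^{-A^\top t}v,\qquad\psi(t)\triangleq y^\top e^{-At}We^{-A^\top t}v .
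$$
Then $\phi(0)=0$, and $\dot\phi<0$ and $\psi<0$ on some interval $[-\ell_0,\ell_0]$. Let $0<\ell\le\ell_0$. By the intermediate value theorem, there is $a\in(-\ell,0)$ such that $\int_a^b\phi=0$ for $b=a+\ell$. Moreover, $\int_a^t\phi>0$ for $t\in(a,b)$.

Pass to normalized coordinates on $[a,b]$, and replace $y$ and $v$ by $\Psi(0)^{-\top}y$ and $\Psi(0)^{-\top}v$. Then $y^\top W(t)v=\psi(t)$ and $y^\top N(t)v=\int_a^t\phi$. In particular, $y^\top v=0$.

Let $Q$ be $yy^\top$ plus $\varepsilon$ times the orthogonal projection onto $v^\perp$, and let $\Lambda'=I-sQ$. Since $X'^{-\top}v=v+sQNv+O(s^2)$,
$$
v^\top\big(S(\Lambda')-S(I)\big)v=2s\int_a^bv^\top WQNv\,dt+O(s^2).
$$
For $\varepsilon=0$, the integrand is $\psi(t)\int_a^t\phi<0$. The left side is therefore negative if $\varepsilon>0$ and then $s>0$ are chosen small enough.

Now $\Lambda'v=v$, and the other eigenvalues of $\Lambda'$ lie in $(0,1)$. So the assumption of Lemma 1 must fail for $\mu=1$ and $\Lambda=I$. That assumption is statement 2 of Lemma 3. By time invariance, it fails on every interval of length $\ell$. ∎

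## VI. Numerical Examples

The first example is the vehicle in rain from [4], with the jumps compensated by their mean. It is a double integrator on $[0,1]$ with
$$
G=\mathrm{diag}(0,1),\quad W=(1.34-0.26t)\,G,\quad\Sigma_0=0.6I,\quad\Sigma_1=\mathrm{diag}(0.2,0.1).
$$
The intensity decreases because the drops arrive at the rate $5-t$. Hence $f^{-1}$ reverses order. Since $\Sigma_1\prec\Sigma_{\rm free}$, the optimal control also solves the inequality-constrained problem. Corollary 1 and (5), with $\kappa=1.08$ and $\kappa=1.34$, give bounds that round to
$$
\begin{bmatrix}6.061&3.165\\3.165&2.568\end{bmatrix}\preceq\Pi(0)\preceq\begin{bmatrix}6.217&3.235\\3.235&2.613\end{bmatrix}.
$$
If the arrival rate is $5+t$ instead, then $\mu^*=1.60/1.34>1$ by Theorem 2. If the noise is constant and also acts directly on the position, there is no finite margin.

The second example shows that a tighter target can be cheaper by an arbitrarily large factor. Let
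$$
A=\mathrm{diag}(0,-\tfrac12),\qquad G=I,\qquad W=\mathrm{diag}(w_1,w_2).
$$
Then $W=w_1G+(w_1-w_2)H$. By Theorem 3, the energy is monotone on all intervals exactly when $w_1\ge w_2$. By Theorem 2, $f^{-1}$ reverses order for all $\Sigma_0$ exactly when $w_1=w_2$.

Take $(w_1,w_2)=(0,1)$ and the interval $[0,\ell]$. In normalized coordinates, $N=\mathrm{diag}(n_1,n_2)$ and $W=\mathrm{diag}(0,\dot n_2)$, where $n_1=t/\ell$ and $n_2=(e^t-1)/(e^\ell-1)$. Put
$$
\omega\triangleq\int_0^\ell(1-n_1)\dot n_2\,dt=\frac1\ell-\frac1{e^\ell-1},\qquad\Sigma_0=\frac\omega2I .
$$
By (3), the first-order term of $\Sigma_{\rm free}-F(I-P)$ in $P$ is
$$
\omega P+\int_0^\ell\big[(I-N)PW+WP(I-N)\big]dt
=\begin{bmatrix}\omega P_{11}&2\omega P_{12}\\2\omega P_{12}&(1+\omega)P_{22}\end{bmatrix}.
$$
Since the gradient of $J^*$ is $-\Pi(\ell)=-P+O(\|P\|^2)$,
$$
J^*(\Sigma_{\rm free}-sZ)=\frac{s^2}2\Big(\frac{Z_{11}^2+Z_{12}^2}\omega+\frac{Z_{22}^2}{1+\omega}\Big)+O(s^3).
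$$
Now choose
$$
Z=\begin{bmatrix}\omega^{1/4}&1\\1&\omega^{-1/4}\end{bmatrix},\qquad
Z'=\begin{bmatrix}2\omega^{1/4}&0\\0&2\omega^{-1/4}\end{bmatrix},
$$
so that $0\preceq Z\preceq Z'$. The expression in parentheses exceeds $1/\omega$ for $Z$ and is less than $8/\sqrt\omega$ for $Z'$. Since $\omega<1/\ell$, for small $s>0$ the looser target $\Sigma_{\rm free}-sZ$ costs more than $\sqrt\ell/8$ times as much as the tighter target $\Sigma_{\rm free}-sZ'$.

## VII. Concluding Remarks

For totally controllable systems of dimension at least two, tighter targets give stiffer controllers, on all subintervals and from all positive definite initial covariances, exactly when the noise is matched with nonincreasing intensity. Among time-invariant systems, monotonicity of the energy on all horizons is a weaker requirement only in the fully actuated case. We have not found the exact margin for time-varying multi-input systems with unmatched noise, where Theorem 2 gives only $\sqrt\rho\le\mu^*\le\rho$. A time-varying version of Theorem 3 and an extension of Theorem 1 to non-Gaussian marginals are also left open.

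## Appendix

*Proof of Lemma 2.* Normalize $|\xi|=1$, let $w\perp\xi$ be a unit vector, and put $U=[\xi\ \ w]$. Write $\|\zeta\|_W^2\triangleq\int_a^b\zeta^\top W\zeta\,dt$. Fix $\varepsilon\in(0,\mu^{-1/2})$ and $c>0$, and let $\gamma=c+\varepsilon$. For $\delta,L>0$, define
$$
\lambda=c/\delta^2,\qquad v=w+\delta\xi,\qquad y=\xi-\delta w,
$$
$$
\Lambda'=\varepsilon I+\lambda\xi\xi^\top,\qquad\Lambda=\Lambda'+Lyy^\top+(1-\varepsilon)(I-UU^\top).
$$
Since $y\perp v$, we have $\Lambda v=\Lambda'v$. The other eigenvalues of $\Lambda^{-1}\Lambda'$ are $(1+Ly^\top\Lambda'^{-1}y)^{-1}$ and, with multiplicity $n-2$, $\varepsilon$. For large $L$, Lemma 1 therefore gives
$$
\|\zeta\|_W^2\le\mu\|\zeta'\|_W^2,\qquad\zeta\triangleq X^{-\top}\Lambda v,\quad\zeta'\triangleq X'^{-\top}\Lambda'v . \tag{14}
$$
We let $L\to\infty$ and then $\delta\to0$.

*The left side of (14).* We have $\zeta=\Lambda v+(I-\Lambda)N\zeta$, so $\zeta$ lies in the range of $U$. Write $\zeta=U\hat\zeta$, $N_2=U^\top NU$, and $\Lambda_2=U^\top\Lambda U$. For $t>a$,
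$$
\big(I+\Lambda_2^{-1}(N_2^{-1}-I)\big)N_2\hat\zeta=U^\top v .
$$
As $L\to\infty$, $\Lambda_2^{-1}$ tends to $U^\top vv^\top U/(v^\top\Lambda'v)$. As $\delta\to0$, this tends to $e_2e_2^\top/\gamma$. The coefficient of $\hat\zeta$ stays invertible in both limits, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Hence, pointwise on $(a,b]$,
$$
\zeta\to\frac{\gamma g}{\gamma+h},\qquad g\triangleq UN_2^{-1}e_2,\qquad h\triangleq e_2^\top N_2^{-1}e_2-1 .
$$
Here $h>0$ on $(a,b)$, $h(a^+)=\infty$, $h(b)=0$, and $\dot h=-g^\top Gg$. Consequently,
$$
\int_a^{t}\frac{\gamma\,g^\top Gg}{(\gamma+h)^2}\,ds=\frac\gamma{\gamma+h(t)} . \tag{15}
$$
Note also that $\xi^\top Ng=0$ and $g(b)=w$.

*The right side of (14).* Let $Y\triangleq I-(1-\varepsilon)N$ and $\vartheta\triangleq\xi^\top NY^{-1}\xi$. Then $X'^\top=Y+\lambda\xi\xi^\top N$, and the Sherman–Morrison formula gives $\zeta'=\zeta_1+\zeta_2$, where
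$$
\zeta_1=\frac{(\varepsilon+\lambda)\delta}{1+\lambda\vartheta}\,Y^{-1}\xi,\qquad
\zeta_2=\varepsilon X'^{-\top}w=\varepsilon Y^{-1}\Big(w-\frac{\lambda\,\xi^\top NY^{-1}w}{1+\lambda\vartheta}\,\xi\Big).
$$
Since $\xi^\top G(a)\xi>0$, there are constants $c_0,c_1>0$, independent of $\varepsilon$ and $\lambda$, such that
$$
\vartheta\ge\xi^\top N\xi\ge c_0(t-a),\qquad\|N\|\le c_1(t-a)\qquad\text{on }[a,b].
$$
Substitute $t=a+s/\lambda$. As $\delta\to0$, dominated convergence yields
$$
\|\zeta_1\|_W^2\to c\int_0^\infty\frac{\xi^\top W(a)\xi}{(1+s\,\xi^\top G(a)\xi)^2}\,ds=ck .
$$
For the second term,
$$
|\zeta_2|\le\varepsilon\Big(\|Y^{-1}\|+\frac{c_1}{c_0}\|Y^{-1}\|^2\Big). \tag{16}
$$
Since $Y\succeq\varepsilon I$, the number $d_\varepsilon\triangleq\sup_{\lambda>0}\|\zeta_2\|_W$ is finite. It does not depend on $c$. Applying Fatou's lemma to (14) in each of the two limits, we obtain
$$
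\int_a^b\frac{\gamma\,g^\top Wg}{(\gamma+h)^2}\,dt\le\frac\mu\gamma\big(\sqrt{ck}+d_\varepsilon\big)^2 . \tag{17}
$$

*First assertion.* If it fails, then $\eta^\top\big(W(a)-k'G(a)\big)\eta>0$ for some $k'>\mu k$. The vectors $\xi$ and $\eta$ are independent, and we choose $w$ in their span. Since $\xi^\top Ng=0$, the vector $g(t)$ is a multiple of
$$
\eta-\frac{\xi^\top N(t)\eta}{\xi^\top N(t)\xi}\,\xi ,
$$
which tends to $\eta$ as $t\to a$. Thus $g^\top Wg\ge k'g^\top Gg$ on some interval $(a,t_1)$. By (15), the left side of (17) is at least $k'\gamma/(\gamma+h(t_1))$. Letting $c\to\infty$ with $\varepsilon$ fixed gives $k'\le\mu k$, a contradiction.

*Second assertion.* On $[a,b']$ we have $Y\succeq I-N(b')\succ0$, so (16) gives $\zeta_2=O(\varepsilon)$ there, uniformly in $\lambda$. On $(b',b)$ we use $W\preceq KG$ together with
$$
\int_a^b\zeta_2^\top G\zeta_2\,dt=\varepsilon^2w^\top\Lambda'^{-1}w=\varepsilon ,
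$$
which follows from (4). Hence $d_\varepsilon\to0$ as $\varepsilon\to0$. By Fatou's lemma, (17) becomes
$$
\int_a^b\frac{c\,g^\top Wg}{(c+h)^2}\,dt\le\mu k\qquad\text{for all }c>0 .
$$
If the assertion fails, then $g^\top Wg\ge k'g^\top Gg$ on some interval $(t_1,b)$ with $k'>\mu k$, because $g(b)=w$. By (15) with $\gamma=c$, the last integral is at least $k'h(t_1)/(c+h(t_1))$. Letting $c\to0$ gives a contradiction. ∎

*Proof of Lemma 4.* Substitution shows that (11) implies (12). Conversely, assume (12). If $Hv\notin\mathbb R\,Gv$, then $y\mapsto y^\top Hv$ is a nonzero functional on $(Gv)^\perp$. By (12), the functional $y\mapsto y^\top Wv$ on this subspace is a nonnegative multiple of it. Thus
$$
Hv\notin\mathbb R\,Gv\quad\Longrightarrow\quad Wv=\alpha_vGv+\beta_vHv\ \text{ with }\beta_v\ge0 . \tag{18}
$$

Suppose first that $\operatorname{rank}B<n$. For $z\in\ker G$, we have $Hz=GA^\top z$. By controllability, $\ker G$ is not invariant under $A^\top$, so $Hz\ne0$ for a dense set of $z\in\ker G$. For these $z$, (18) gives $z^\top Wz=\beta_z\,z^\top GA^\top z=0$. Hence $\ker G\subset\ker W$.

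Fix one such $z$, and let $z^\top Hv\ne0$ and $y^\top Gv=0$. Applying (12) to $y+sz$, we find
$$
(y^\top Hv+s\,z^\top Hv)(y^\top Wv)\ge0\qquad\text{for all }s\in\mathbb R ,
$$
so $y^\top Wv=0$. Therefore $Wv\in\mathbb R\,Gv$ for all $v$ outside a hyperplane. The linear map $Gv\mapsto Wv$ is well defined on the range of $G$ and has a dense set of eigenvectors, so it is scalar. Thus $W=\kappa G$ with $\kappa\ge0$, which in turn implies (11).

Suppose next that $\operatorname{rank}B=n$. After a simultaneous congruence of $G$, $H$, and $W$, we may assume that $G=I$ and $H=\mathrm{diag}(h_1,\dots,h_n)$. If all $h_i$ are equal, (11) holds. Otherwise, given $i$, choose $j$ with $h_j\ne h_i$. For $s\ne0$, put $v=e_i+se_j$ and $y=e_j-se_i$.

By (18), $Wv$ lies in the span of $e_i$ and $e_j$. Letting $s\to0$, the same is true of $We_i$. By (12), $s(h_j-h_i)\,y^\top Wv\ge0$, and letting $s\to0$ from both sides gives $e_j^\top We_i=0$. Hence $W$ is diagonal. Finally, (18) with $v=(1,\dots,1)^\top$ yields $W=\alpha_vI+\beta_vH$ with $\beta_v\ge0$. ∎
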